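# How Scarce Can Data Be? Measurement Counts for Barrier-Based Safety of Unknown Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements are needed to keep an unknown control-affine system in a smooth compact safe set. The controller sees the exact state at instants of its choice and runs in open loop in between. It knows a speed bound, a Lipschitz constant $L$, and a margin $\gamma>0$ in a barrier condition. In dimension $d\ge2$, we construct one controller that is safe for all such systems and takes at most $(1+o(1))\,dL\,T/\log T$ measurements up to time $T$. For all sufficiently small $\gamma$, the worst-case constant $dL$ is optimal, even if each measurement reveals the whole past trajectory and the dynamics along it. On every system of the class that is at least $C^2$ and satisfies the Lie algebra rank condition, the same controller takes only $O(\log T)$ measurements, with a system-dependent additive constant. An example shows that this order cannot be improved for any finite degree of smoothness.

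## I. Introduction

When the dynamics of a system change abruptly, the only relevant data come from its current trajectory. Verginis, Djeumou, and Topcu [1] showed how such data, together with Lipschitz bounds, can support a safety controller. Their guarantee requires an accurate estimate of the input matrix, which they relate to the measurement frequency, and it needs a separate mechanism for loss of controllability. This leaves open how scarce the data can be, and how the answer depends on controllability.

This paper answers both questions for unknown systems
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^d, \tag{1}$$
that satisfy known Lipschitz and speed bounds and a strict barrier condition (see Section II). Measurements are exact. We count every one of them, including those used for feedback, since a continuously observed state is already an unlimited source of data. With a known model, one measurement suffices forever. Periodic sampling uses a number proportional to the elapsed time $T$.

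Our contributions are the following. Firstly, we give a safe controller that takes at most
$$(1+o(1))\,\frac{dL\,T}{\log T} \tag{2}$$
measurements, where $L$ is the Lipschitz constant. Its measurement rate tends to zero even for unstable systems. Secondly, we prove that (2) is the exact worst-case count when the barrier margin is small enough. The leading term does not depend on the safe set, the input set, or the number of inputs. Finally, we prove that the same controller takes $O(\log T)$ measurements on each sufficiently smooth system satisfying the Lie algebra rank condition, and we show by an example that this order is necessary. Thus loss of controllability can raise the cost of safety from $\log T$ to $T/\log T$. Both regimes occur among second-order systems.

**Related Work:** Control barrier functions [2] have been adapted to unknown dynamics in several ways. Capone et al. [3] assume a strict barrier condition and a kernel norm bound, and obtain safety with high probability from finitely many derivative measurements. Mesbah and Verginis [4] impose the barrier condition on a learned differential inclusion. Lanza et al. [5] need no model when the input gain is positive definite. Like [1], these controllers use continuous feedback.

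Self-triggered control [6] chooses the measurement instants online, and learning has been used to lengthen the intervals between them [7], [8]. We are not aware of an earlier determination of the optimal growth of the measurement count for unknown nonlinear systems. Lower bounds that use indistinguishable Lipschitz systems are familiar from the theory of feedback capability [9].

Several of our tools are known. The probing in Lemma 1 is a form of myopic control [10]. Reusing an input from a nearby state underlies upper bounds on invariance entropy [11] and the chain policies of [12], [13]. Our count of the reused inputs resembles that of Lempel–Ziv parsing [14]. The logarithmic bound draws on control near periodic orbits [15], the secant method [16], dense search over controllers [17], and standard accessibility arguments [18], [19]. The main new ingredients are the construction showing that $dL$ is optimal, and a procedure that safely closes a periodic orbit of an unknown system with geometrically growing measurement intervals.

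Section II formulates the problem. Section III develops the replay scheme, and Section IV completes the controller. Section V proves the lower bounds. Section VI treats second-order systems, and Section VII concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean norm and the $1$-norm, $e_i$ for the standard basis vectors, and $\log$ for the natural logarithm. The interior, closure, and boundary of a set $A$ are $\mathrm{Int}(A)$, $\mathrm{Cl}(A)$, and $\partial A$. The flow of $F(\cdot,v)$ is $\varphi^v_t$. Positive constants $c,C$ may change from line to line and never depend on time.

### B. Problem Setup

Consider (1) with $d\ge2$ and locally Lipschitz $f,g$. The input takes values in a compact convex set $\mathcal U\subset\mathbb R^m$ with $0\in\mathrm{Int}(\mathcal U)$. The safe set is $\mathcal C=\{h\ge0\}$, and the initial state is $x^0$.

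**Assumption 1.** The function $h$ is smooth, $\mathcal C$ is compact, $\nabla h\ne0$ on $\{h=0\}$, and $h(x^0)>0$.

**Assumption 2.** For all $x,y\in\mathcal C$ and $u\in\mathcal U$,
$$\|F(x,u)\|\le M,\qquad \|F(x,u)-F(y,u)\|\le L\|x-y\|.$$

**Assumption 3.** For all $x\in\partial\mathcal C$, $\ \max_{u\in\mathcal U}\nabla h(x)^\top F(x,u)\ge\gamma$.

The data $h,\mathcal U,x^0$ and the positive constants $L,M,\gamma$ are known. Let $\mathscr S$ be the class of systems satisfying Assumptions 2 and 3. With $\gamma=0$, Assumption 3 would be Nagumo's necessary condition for controlled invariance of $\mathcal C$. It imposes no rank or sign condition on $g$, and it does not reveal which inputs are safe.

A *controller* is a deterministic rule of the following kind. At each measurement instant $t_i$, starting with $t_0=0$, it receives $x(t_i)$. Using everything received so far, it chooses $t_{i+1}\in(t_i,\infty]$ and a measurable input $u:[t_i,t_{i+1})\to\mathcal U$. Let $N_F(T)$ be the number of measurement instants in $[0,T]$ when the system is $F$. The controller is *safe* if $N_F(t)<\infty$ and $h(x(t))>0$ for all $t\ge0$ and all $F\in\mathscr S$.

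**Problem 1.** Find the smallest growth of $N_F(T)$ that a safe controller can achieve. In particular, determine
$$N^\ast(T):=\inf_{\text{safe controllers}}\ \sup_{F\in\mathscr S}N_F(T).$$

Our lower bounds also hold for *informed* controllers. At $t_i$, these receive the trajectory on $[0,t_i]$ and the values of $f$ and $g$ along it. This includes the data $(x,\dot x,u)$ used in [1].

We call $F$ *accessible* if, for some $r\in\{2,3,\dots,\infty\}$, the fields $f,g_1,\dots,g_m$ are $C^r$ on $\mathrm{Int}(\mathcal C)$ and their Lie brackets of length at most $r$ span $\mathbb R^d$ at every point there. Here $g_i$ are the columns of $g$, and the fields themselves have length one. This rank condition is generic among smooth systems, even for $m=1$ [20]. The controller is not told whether it holds.

## III. On-the-Fly Recording and Replay

We first build a safe controller that measures at a bounded rate. We then use it to record inputs that can be replayed without measuring.

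Let $H$ be a Lipschitz constant of $h$ on a ball containing $\mathcal C$. By Assumption 2, the functions $\nabla h^\top F(\cdot,u)$ have a common Lipschitz constant $\Lambda$ on $\mathcal C$, and $g$ is bounded on $\mathcal C$ uniformly over $\mathscr S$. By Assumption 3 and compactness, we can fix $\rho\in(0,h(x^0)/2]$ and a finite set $V\subset\mathcal U$ such that, for all $F\in\mathscr S$,
$$\max_{v\in V}\nabla h(x)^\top F(x,v)\ge\gamma/2\quad\text{whenever }0\le h(x)\le4\rho. \tag{3}$$
Fix $\Delta\in(0,1/|V|)$ so small that $HM\Delta\le\rho/4$ and
$$(1-|V|\Delta)(\gamma/2-2\Lambda M\Delta)-HM|V|\Delta\ge\gamma/4. \tag{4}$$

The *baseline controller* works in blocks of duration $\Delta$ and measures at the end of each. If a block starts at $x$ with $h(x)\ge4\rho$, it holds an arbitrary nominal input $u_{\mathrm n}(x)\in\mathcal U$. Otherwise it applies each $v\in V$ for time $\Delta^2$ and measures after each. For the rest of the block, it holds the value that gave the largest increment of $h$.

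**Lemma 1.** Let $F\in\mathscr S$, $h(x(0))\ge\rho$, and $\tau_0:=\Delta\lceil8\rho/(\gamma\Delta)\rceil$. Under the baseline controller,
$$h(x(t))\ge\min\{h(x(0)),3\rho\}-\rho/4\quad\text{for all }t\ge0,$$
and $h(x(k\Delta))\ge3\rho$ for all integers $k\ge\tau_0/\Delta$.

*Proof.* During a block that starts with $h\ge\rho$, the value of $h$ changes by at most $\rho/4$. Each rate $\nabla h(x(t))^\top F(x(t),v)$ changes by at most $\Lambda M\Delta$. If the block starts with $h<4\rho$, then by (3) some probe has average rate at least $\gamma/2-\Lambda M\Delta$. The selected input therefore has rate at least $\gamma/2-2\Lambda M\Delta$ throughout the block. By (4), the block raises $h$ by at least $\gamma\Delta/4$. Induction gives
$$h(x(k\Delta))\ge\min\{h(x(0))+k\gamma\Delta/4,\ 15\rho/4\},$$
which implies both claims. ∎

Put $\mathcal K:=\{h\ge2\rho\}$, so that $x^0\in\mathcal K$. For $j\ge1$, define
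$$\tau_j:=\tau_0+j\Delta,\qquad \varepsilon_j:=\frac{\rho}{2H}e^{-L\tau_j},\qquad R_j:=\lceil j^2e^{dL\tau_j}\rceil.$$

**Algorithm 1: $\mathsf{Epoch}(j)$.** Start with an empty library and perform $R_j$ rounds. A round that starts at the measured state $x$ is as follows.

1. If the library contains a pair $(y,u_y)$ with $\|x-y\|\le\varepsilon_j$, apply $u_y$ for time $\tau_j$ and measure only at the end.
2. Otherwise, run the baseline controller for time $\tau_j$, and store $x$ together with the applied input.

**Lemma 2.** Let $F\in\mathscr S$. An epoch that starts in $\mathcal K$ keeps $h\ge5\rho/4$ and ends in $\mathcal K$. If epochs $1,2,\dots$ are run in order, each starting in $\mathcal K$, then the number of measurements in their first $T$ units of running time is at most $(1+o(1))\,dL\,T/\log T$, uniformly in $F$ and in the starting states.

*Proof.* By Lemma 1, a trajectory recorded from $\mathcal K$ has $h\ge7\rho/4$ and ends with $h\ge3\rho$. By Grönwall's inequality, a replay stays within $\varepsilon_je^{L\tau_j}=\rho/(2H)$ of it as long as the replay is in $\mathcal C$. Hence the replay has $h\ge5\rho/4$ and ends in $\mathcal K$.

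The stored states are $\varepsilon_j$-separated, so there are at most $Ce^{dL\tau_j}$ of them. Each costs at most $Cj$ measurements. Recording thus costs at most $CR_j/j$ measurements in epoch $j$.

Let the running time $T$ fall in epoch $J\ge2$. Since $R_{j+1}/R_j\to e^{dL\Delta}>1$, we have $cJR_J\le T\le CJR_J$. Consequently,
$$\log T=dL\tau_J+O(\log J). \tag{5}$$
If $n$ rounds have begun, then
$$n\tau_J-T\le\tau_J+\sum_{j<J}(J-j)\Delta R_j=O(R_J)=O(T/J).$$
Replays cost at most $n$ measurements, and all recordings cost $O(R_J/J)=O(T/J^2)$. The total is at most $(1+O(1/J))\,T/\tau_J$, and (5) completes the proof. ∎

## IV. Control Design and Safety Guarantees

Algorithm 1 waits for the state to return near an earlier state. For accessible systems we can force such returns, with superlinearly improving accuracy.

### A. Regular Loops

Let $\Omega:=\{h>3\rho/2\}\supset\mathcal K$. For $x\in\Omega$, let $\mathcal R(x)$ be the set of points, including $x$, that piecewise constant inputs reach from $x$ without leaving $\Omega$.

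A *lap* is a piecewise constant input whose last $d$ pieces have adjustable durations $\theta\in(0,\infty)^d$. Its values and its other durations are fixed. We write $P(x,\theta)$ for the end state of the lap started at $x$.

**Lemma 3 (Krener [18]).** Let $F$ be accessible, let $O\subset\mathrm{Int}(\mathcal C)$ be open, and fix $q\in O$ and a sign. There are $v_1,\dots,v_d\in\mathcal U$ and a nonempty open set $\Theta\subset(0,\infty)^d$ such that
$$\theta\mapsto\varphi^{v_d}_{\pm\theta_d}\circ\dots\circ\varphi^{v_1}_{\pm\theta_1}(q)$$
is a diffeomorphism from $\Theta$ onto an open set, and all the arcs involved lie in $O$.

The usual proof adds one flow at a time and applies under our smoothness hypothesis. It uses only that the fields $F(\cdot,v)$ cannot all be tangent to a $C^2$ submanifold of dimension less than $d$, since their brackets would then be tangent as well.

**Lemma 4.** Let $F\in\mathscr S$ be accessible and $x\in\mathcal K$. There are $p\in\mathcal R(x)$, a lap, and durations $\theta^\ast$ such that $P(p,\theta^\ast)=p$, this closed trajectory lies in $\Omega$, and $\partial_\theta P(p,\theta^\ast)$ is invertible.

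*Proof.* Since $\Omega$ is open, continuous dependence gives
$$y\in\Omega\cap\mathrm{Cl}(\mathcal R(w))\ \Longrightarrow\ \mathcal R(y)\subset\mathrm{Cl}(\mathcal R(w)). \tag{6}$$
Moreover, $\mathcal R(w)$ meets $\mathcal K$ for every $w\in\Omega$. Indeed, while $h<2\rho$, holding a maximizer in (3) for time $\Delta$ raises $h$ at rate at least $\gamma/4$.

The sets $S(w):=\mathcal K\cap\mathrm{Cl}(\mathcal R(w))$ are therefore nonempty and compact. By (6), $y\in S(w)$ implies $S(y)\subset S(w)$. Compactness and Zorn's lemma give $y\in S(x)$ such that $S(y')=S(y)$ for all $y'\in S(y)$.

By Lemma 3, $\mathcal R(y)$ has an interior point $p$. Pick $y'\in\mathcal R(p)\cap\mathcal K$. Then $y'\in S(y)$, so $y\in S(y)=S(y')\subset\mathrm{Cl}(\mathcal R(p))$. By (6),
$$\mathcal R(y)\subset\mathrm{Cl}(\mathcal R(p))\cap\mathrm{Cl}(\mathcal R(x)). \tag{7}$$

Apply Lemma 3 backward in time at $p$, with $O=\mathrm{Int}(\mathcal R(y))$. Call the resulting map $\Psi$ and its open image $W$. Let $E(q,\theta)$ be the forward composition of the same flows in reverse order. Then $E(\Psi(\theta),\theta)=p$, so $\partial_\theta E=-\partial_qE\,D\Psi$ is invertible at $(\Psi(\theta),\theta)$.

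By (7), both $\mathcal R(x)$ and $\mathcal R(p)$ meet $W$. The former gives $p\in\mathcal R(x)$. The latter gives an input that leads from $p$ to some $\Psi(\theta^\ast)$ within $\Omega$. Following it by the $d$ pieces of $E$ yields the lap. ∎

### B. Closing a Loop from Data

The controller does not know the loop of Lemma 4, so it tests guesses. A *seed* consists of the following objects, all described by rational numbers:

- an open ball $\mathcal O$ and a piecewise constant input, called the route;
- a lap, reference durations $\bar\theta$, and a point $p$;
- an affine map $A_0:\mathbb R^{2d}\to\mathbb R^d$ and a scale $s_0>0$.

Let $\tau$ be the total duration of the lap at $\bar\theta$, and put $Q:=2e^{2L\tau}$. We require $s_0\le Q^{-16}$. The *size* of the seed is the duration of its route plus $\tau+1/\tau$. There are countably many seeds.

A trial of a seed starts in $\mathcal O\cap\mathcal K$ with a *start-up*. It applies the route and then the lap with durations $\bar\theta$. It measures every $\Delta$ time units and at the end of both, and aborts as soon as a measured state is outside $\Omega$. Let $\bar x$ be the state at which this reference lap begins. A pair $(x,\theta)$ is *certified* if $\bar\theta/2\le\theta\le2\bar\theta$ componentwise and
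$$e^{L\tau}\big(\|x-\bar x\|+M\|\theta-\bar\theta\|_1\big)\le\rho/(4H). \tag{8}$$

For an affine map $A$, let $\theta_A(x,q)$ be the solution of $A(x,\theta)=q$. To *steer to $q$ with $A$* means to run the lap from the measured state $x$ with durations $\theta_A(x,q)$.

**Algorithm 2: $\mathsf{Trial}$.** After the start-up, perform stages $k=0,1,\dots$ as follows, with $s=s_k:=s_0^{(3/2)^k}$. In steps 1 and 2, measure after each lap.

1. Put $\zeta_0:=(p,\theta_{A_k}(p,p))$ and $\zeta_i:=\zeta_0+se_i$ for $1\le i\le2d$. For $i=0,\dots,2d$, steer with $A_k$ to the state component of $\zeta_i$, and then run a lap with the duration component of $\zeta_i$. Let $\tilde\zeta_i$ be the actual initial state and durations of this second lap. Let $A_{k+1}$ be the affine map that agrees with the measured values $P(\tilde\zeta_i)$.
2. Steer to $p$ with $A_{k+1}$, arriving at $y_0$. Run a lap with $\hat\theta:=\theta_{A_{k+1}}(p,p)$, arriving at $y_1$. Check that $\|y_1-y_0\|\le s^{7/4}$, and that $(y,\hat\theta)$ is certified whenever $\|y-y_0\|\le s^{13/8}$.
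3. Run the lap with $\hat\theta$ another $n_k-1$ times, where $n_k:=\lfloor\frac18\log_Q(1/s)\rfloor$. Measure only at the end.

Abort if a linear system to be solved is singular, if a check fails, or if the next lap in step 1 or 2 is not certified.

A wrong guess causes no harm, as the next lemma shows.

**Lemma 5.** For every $F\in\mathscr S$ and every seed, the trial keeps $h\ge\rho$. In its first $T$ time units, its stages take at most
$$(4d+5)\big(2+\max\{0,\log_{3/2}(2T/\tau)\}\big) \tag{9}$$
measurements.

*Proof.* The start-up keeps $h\ge5\rho/4$, because $HM\Delta\le\rho/4$. Compare a certified lap with the reference lap, piece by piece. Use Grönwall's inequality on the common duration of each piece and the speed bound on the excess. Every point of the certified lap is then within the left side of (8) of a point of the reference lap. Hence $h\ge\rho$ along it.

A certified lap lasts between $\tau/2$ and $2\tau$. For two certified pairs with the same $\theta$, it follows that $\|P(x,\theta)-P(y,\theta)\|\le Q\|x-y\|$. Put $y_{i+1}:=P(y_i,\hat\theta)$. Since $Q\ge2$, induction gives
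$$\|y_i-y_0\|\le(1+Q+\dots+Q^{i-1})s^{7/4}\le Q^is^{7/4}\le s^{13/8},\qquad i\le n_k. \tag{10}$$
So the laps in step 3 are certified too.

A stage takes at most $2(2d+1)+3=4d+5$ measurements. Since $s_0\le Q^{-16}$, we have $n_k\ge\lfloor2(3/2)^k\rfloor\ge(3/2)^k$. A completed stage $k$ thus lasts at least $(3/2)^k\tau/2$, which gives (9). ∎

**Lemma 6.** Let $F\in\mathscr S$ be accessible and $x\in\mathcal K$. There is a seed with $x\in\mathcal O$ whose trial never aborts, from any starting point in $\mathcal O\cap\mathcal K$.

*Proof.* Take the route, the lap, and $\zeta^\ast:=(p,\theta^\ast)$ from Lemma 4, and ignore rationality for now. The constants in $O(\cdot)$ below depend only on $d$, a $C^2$ bound for $P$ near $\zeta^\ast$, and a bound for $\partial_\theta P(\zeta^\ast)^{-1}$.

Suppose that $\|(\bar x,\bar\theta)-\zeta^\ast\|\le s_0$. Suppose also that stage $k$ starts at a state $x'$ with
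$$\|x'-p\|\le s,\qquad\|A_k(\zeta^\ast)-p\|\le s^{5/4},\qquad\|DA_k-DP(\zeta^\ast)\|\le s^{1/4}. \tag{11}$$
We show that, for small $s_0$, the stage does not abort and (11) holds at the next stage.

By (11), $\partial_\theta A_k$ has a bounded inverse. Thus $\theta_{A_k}(y,q)=\theta^\ast+O(s)$ whenever $y$ and $q$ are within $O(s)$ of $p$. Also, $A_k-P=O(s^{5/4})$ at distance $O(s)$ from $\zeta^\ast$. Therefore each of the $4d+2$ laps in step 1 has its initial state and durations within $O(s)$ of $\zeta^\ast$, and
$$\tilde\zeta_i=\zeta_i+O(s^{5/4}).$$
The matrix with columns $(\tilde\zeta_i-\tilde\zeta_0)/s$ is then $I+O(s^{1/4})$, so $A_{k+1}$ is well defined.

Let $P_1$ be the first-order Taylor polynomial of $P$ at $\zeta^\ast$. The affine map $A_{k+1}-P_1$ is $O(s^2)$ at every $\tilde\zeta_i$. Hence
$$A_{k+1}(\zeta^\ast)-p=O(s^2),\qquad DA_{k+1}-DP(\zeta^\ast)=O(s). \tag{12}$$
It follows that $y_0-p$, $\hat\theta-\theta^\ast$, and $y_1-p$ are $O(s^2)$, so $\|y_1-y_0\|\le s^{7/4}$. All pairs that require certification are within $O(s_0)$ of $(\bar x,\bar\theta)$, and so are certified. By (10), the stage ends within $s^{13/8}+O(s^2)\le s^{3/2}$ of $p$. For small $s_0$, the errors in (12) are at most $s^{15/8}$ and $s^{3/8}$. This is (11) with $s_{k+1}=s^{3/2}$.

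It remains to choose rational data. The end state of a lap is jointly $C^2$ in its initial state, durations, and input values. By the implicit function theorem, we may replace $p$, the input values, and the fixed durations by arbitrarily close rational ones, and restore $P(p,\theta^\ast)=p$ by a small change of $\theta^\ast$. All constants above are uniform under small changes of this kind.

First fix a sufficiently small rational $s_0$. Then make these replacements, choose rational approximations of $\theta^\ast$, $P_1$, and the route, and take a small rational ball $\mathcal O\ni x$. The first two approximations serve as $\bar\theta$ and $A_0$. If the approximations are accurate enough and $\mathcal O$ is small enough, then the start-up stays in $\Omega$, $\|(\bar x,\bar\theta)-\zeta^\ast\|\le s_0$, and (11) holds for $k=0$. ∎

### C. The Complete Controller

**Algorithm 3: $\mathsf{ScarceControl}$.** Fix an enumeration of the seeds. For $j=1,2,\dots$:

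1. Run $\mathsf{Epoch}(j)$, ending at a state $x$.
2. Among the first $j$ seeds, take the first untried one that has size at most $j$ and $x\in\mathcal O$. If there is one, run its $\mathsf{Trial}$.
3. If that trial aborts, run the baseline controller for time $\tau_0$.

**Theorem 1.** Under Assumption 1, Algorithm 3 is safe and keeps $h(x(t))\ge3\rho/4$ for all $t\ge0$ and $F\in\mathscr S$. Moreover,
$$\sup_{F\in\mathscr S}N_F(T)\le(1+o(1))\frac{dL\,T}{\log T}\qquad(T\to\infty). \tag{13}$$
For every accessible $F\in\mathscr S$, there is a constant $C_F$ such that
$$N_F(T)\le(4d+5)\log_{3/2}T+C_F\qquad(T\ge1). \tag{14}$$

*Proof.* A trial can abort only with $h\ge\rho$. By Lemma 1, step 3 then keeps $h\ge3\rho/4$ and returns the state to $\mathcal K$. Lemmas 2 and 5 cover the remaining times.

By (5), only $O(\log T)$ epochs begin before time $T$. By the size restriction and (9), the trial after epoch $j$ costs $O(j+\log(jT))$ measurements up to time $T$, including start-up and recovery. All trials together cost $O(\log^2T)$, uniformly in $F$. With Lemma 2, this proves (13) and the finiteness of $N_F$.

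Let $F$ be accessible. By Lemma 6 and compactness, there are finitely many seeds whose trials never abort and whose balls cover $\mathcal K$. Let $j_0$ bound their indices and sizes. If the algorithm ran infinitely many epochs, none of these seeds would ever be tried. Step 2 would then try a new seed of index at most $j_0$ for every $j\ge j_0$, which is impossible. Hence some trial runs forever, and (9) gives (14). ∎

**Remark 1.** We do not estimate $C_F$, which depends on the enumeration and may be very large. A trial that runs forever ignores the nominal input. If that input matters, the trials can be omitted. Then (13) still holds, and each round stays within $\rho/(2H)$ of a trajectory of the baseline controller.

## V. Controllability Loss and Lower Bounds

### A. Optimality of the Constant $dL$

We construct a system whose trajectory lies in a region where $g=0$. It winds slowly around a torus while drifting across nested copies of that torus. At time $t$, the motion ahead is about $t^{-1/d}$ away from the past trajectory, and the region on one side is unexplored. A change of the dynamics off the past trajectory can amplify this gap at a rate close to $L$. The controller must therefore measure again within time about $(\log t)/(dL)$.

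**Lemma 7.** Fix $h,\mathcal U,x^0,L,M$ as in Section II. There is $\gamma_0>0$ such that, for all $\gamma\in(0,\gamma_0]$ and $\lambda\in(0,dL)$, there are a $C^\infty$ system $F\in\mathscr S$ and a constant $C_0$ with these properties.

1. The trajectory $x(\cdot)$ of $F$ from $x^0$ does not depend on the input.
2. For each $t\ge0$, there are $F_t^+,F_t^-\in\mathscr S$ that agree with $F$ on $x([0,t])\times\mathcal U$. Under any common input, at least one of their trajectories from $x^0$ reaches $\partial\mathcal C$ by time $t+\lambda^{-1}\log(t+2)+C_0$.

*Proof.* Choose $L'\in(L/2,L)$ and an even integer $\ell\ge2$ such that
$$\alpha:=\frac{\ell+2}{\ell d+1}\quad\text{satisfies}\quad\frac{\alpha}{L'}\le\frac1\lambda .$$

*Step 1: The input field.* Choose $\rho_1\in(0,h(x^0)/2)$ such that $\|\nabla h\|\ge b>0$ on $\mathcal D:=\{0\le h\le2\rho_1\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$, $\chi>0$ on $[0,\rho_1)$, and $\chi=0$ on $[\rho_1,\infty)$. Put
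$$G:=c_g\,\chi(h)\,\nabla h/\|\nabla h\|^2$$
on $\mathcal D$ and $G:=0$ on $\mathcal C\setminus\mathcal D$, and extend $G$ smoothly with compact support. Take $c_g>0$ so small that $Gu_1$ is bounded by $M/2$ and $L/2$-Lipschitz for all $u\in\mathcal U$. Choose $u_\ast>0$ with $\pm u_\ast e_1\in\mathcal U$, and set $\gamma_0:=c_gu_\ast/2$. This number does not depend on $\lambda$.

*Step 2: The drift.* Embed the torus $\mathbb R^{d-1}/\mathbb Z^{d-1}$ as a smooth hypersurface of $\mathbb R^d$, for example by iterated revolution. Let $z$ be the signed distance to it, positive on the bounded side. Let $\vartheta$ be the torus coordinate of the nearest point. For small $z_\ast\in(0,1]$, the pair $(\vartheta,z)$ gives smooth coordinates near $\mathcal N:=\{|z|\le z_\ast\}$. After scaling and translation, we may assume that $z(x^0)=z_\ast/4$ and that $\mathcal N$ lies in a closed ball contained in $\{h>2\rho_1\}$.

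Write $|\cdot|_{\mathbb T}$ for the distance to $\mathbb Z^{d-1}$. Choose $\omega=(1,\omega')\in\mathbb R^{d-1}$ with
$$\sigma\,|\sigma\omega|_{\mathbb T}^{\,d-2}\ge c\qquad\text{for all }\sigma\ge1/2. \tag{15}$$
For $d=2$, the power is read as $1$. For $d\ge3$, take a badly approximable vector $\omega'$, so that $\mathrm{dist}(j\omega',\mathbb Z^{d-2})\ge cj^{-1/(d-2)}$ for all integers $j\ge1$; such vectors exist [21]. If $j\ge1$ is an integer nearest to $\sigma$, this distance is at most $(1+\|\omega'\|)|\sigma\omega|_{\mathbb T}$, which gives (15).

For small $\kappa>0$, let $f_0$ be the field
$$\dot\vartheta=\kappa z^\ell\omega,\qquad\dot z=-\kappa z^{\ell d+2},$$
multiplied by a smooth nonnegative cutoff that equals $1$ for $|z|\le z_\ast/2$ and is supported in $\mathrm{Int}(\mathcal N)$. Since $\ell$ is even, $f_0$ never increases $z$. Put $F:=f_0+Gu_1$. Its trajectory stays in $\{0<z\le z_\ast/4\}$, where $G=0$, and satisfies
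$$z(x(t))\ge c(t+1)^{-1/(\ell d+1)}. \tag{16}$$

*Step 3: Separation from the past.* Fix $t\ge0$ and put $\Gamma:=x([0,t])$. We claim that
$$\mathrm{dist}(x(s),\Gamma)\ge\varepsilon:=c(t+2)^{-\alpha}\qquad\text{for }s\in[t+1,t+2]. \tag{17}$$
Let $t'\in[0,t]$ and $\underline z:=z(x(t+2))$. Put $\sigma:=\int_{t'}^s\kappa z(x(s'))^\ell\,ds'$, so that $\sigma\ge\kappa\underline z^{\ell}$. The $\vartheta$-coordinates of $x(s)$ and $x(t')$ differ by $\sigma\omega$. Their $z$-coordinates differ by at least $\sigma\underline z^{\ell(d-1)+2}$. The coordinates are Lipschitz on $\mathcal N$, so
$$\|x(s)-x(t')\|\ge c\max\big\{|\sigma\omega|_{\mathbb T},\ \sigma\underline z^{\ell(d-1)+2}\big\}.$$
If $\sigma\le1/2$, the first entry is at least $\sigma\ge\kappa\underline z^\ell$. Otherwise, by (15), the $(d-1)$th power of the maximum is at least $c\underline z^{\ell(d-1)+2}$. In both cases the maximum is at least $c\underline z^{\ell+2}$. Now (16) gives (17).

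*Step 4: The two alternatives.* Let $Z:=\{z=-z_\ast\}$. For each $q\in Z$, there is a smooth compactly supported field $Y$ with $\|Y\|\le1$ such that

- $Y=-\nabla z$ on $\mathcal N$, and $Y=-\nabla h/\|\nabla h\|$ on $\mathcal D$;
- the orbit of $Y$ from $q$ reaches $\{h=\rho_1\}$.

Indeed, the exterior of $Z$ is connected and unbounded. Join $q$ to $\mathcal D$ by a smooth embedded arc in this exterior that follows the prescribed fields near its ends. Then extend its unit tangent by a partition of unity. The same $Y$ works for all points near $q$. Hence finitely many fields serve all of $Z$, with a common Lipschitz constant $C_Y$ and a common bound on the travel time. These orbits do not re-enter $\mathcal N$, because $Y$ points outward on $Z$.

For one of these fields, to be selected in Step 5, define
$$\pi(x):=\min\{L'\,\mathrm{dist}(x,\Gamma),\,a\},\qquad F_t^\pm:=f_0+\pi Y\pm Gu_1,$$
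where $0<a\le L'z_\ast/4$. These systems agree with $F$ on $\Gamma$. We have $G=0$ on $\mathcal N$, and $\pi=a$ wherever $|z|\ge z_\ast/2$. The local Lipschitz constant of $F_t^\pm(\cdot,u)$ is therefore everywhere at most
$$\max\{L',L/2\}+aC_Y+\mathrm{Lip}(f_0).$$
Choose $a$ and $\kappa$, independently of $t$, so that this is at most $L$, $\|f_0\|+a\le M/2$, and $aH\le\gamma_0$. On $\partial\mathcal C$, the largest rate of $h$ is then at least $c_gu_\ast-aH\ge\gamma_0$. Thus $F$ and $F_t^\pm$ belong to $\mathscr S$.

*Step 5: Escape from $\mathcal N$.* By uniqueness, the trajectories of $F_t^\pm$ equal $x(\cdot)$ up to time $t$. Afterwards, while in $\mathcal N$, both equal the solution $y$ of $\dot y=f_0-\pi\nabla z$. This solution depends neither on the input nor on the choice of $Y$.

Put $w(s):=z(x(t))-z(y(s))$. The function $z$ is $1$-Lipschitz, and $z\ge z(x(t))$ on $\Gamma$. Hence $w\ge0$ and
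$$\dot w\ge\pi(y)\ge\min\{L'w,a\}. \tag{18}$$
Suppose that $y$ is still in $\mathcal N$ at time $t+2$, and let $I:=\int_t^{t+2}\pi(y(s))\,ds$. Grönwall's inequality gives $\|y-x\|\le e^{2L}I$ on $[t,t+2]$. So either $I\ge e^{-2L}\varepsilon/2$, or (17) gives $\pi(y)\ge\min\{L'\varepsilon/2,a\}$ on $[t+1,t+2]$. In both cases $w(t+2)\ge I\ge c\varepsilon$.

By (18), $y$ reaches a point $q\in Z$ by time $t+(\alpha/L')\log(t+2)+C$. Select a field $Y$ that serves $q$. Both trajectories then follow $aY$ and reach $\{h=\rho_1\}$ after a further bounded time.

*Step 6: Failure of one alternative.* From then on, and while they are positive, the values $h_\pm$ of $h$ along the two trajectories satisfy
$$\dot h_\pm\le-ab\pm c_g\chi(h_\pm)u_1 .$$
Choose $\rho_2\in(0,\rho_1)$ with $c_g\chi|u_1|\le ab/2$ on $[\rho_2,\rho_1]$ for all $u\in\mathcal U$. After a bounded time, both values are at most $\rho_2$ and remain so. With $\Phi(s):=\int_0^s ds'/\chi(s')$, the input terms cancel:
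$$\frac{d}{ds}\big[\Phi(h_+)+\Phi(h_-)\big]\le-2ab .$$
Hence one of $h_\pm$ reaches zero within a further time $\Phi(\rho_2)/(ab)$. ∎

**Theorem 2.** Let $0<\gamma\le\gamma_0$ and $\eta\in(0,1)$. There are a $C^\infty$ system $F\in\mathscr S$ and a time $T_0$ such that every safe controller, informed or not, satisfies
$$N_F(T)\ge(1-\eta)\frac{dL\,T}{\log T}\qquad(T\ge T_0).$$
Consequently,
$$\lim_{T\to\infty}\frac{N^\ast(T)\log T}{T}=dL .$$

*Proof.* Apply Lemma 7 with $\lambda\in((1-\eta)dL,dL)$, and put $D:=\lambda^{-1}\log(T+2)+C_0$. Suppose that, on $F$, the controller takes no measurement in $(t,t+D]$ for some $t\le T$. On $F_t^+$ and $F_t^-$, it then receives the same information and applies the same input up to time $t+D$. One of these systems reaches $\partial\mathcal C$, contradicting safety. Hence $N_F(T)\ge\lfloor T/D\rfloor$, which proves the first claim. The second follows from (13). ∎

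**Remark 2.** Randomization gives little help. Suppose that a randomized controller fails with probability at most $\delta$ on each system of $\mathscr S$. The systems $F_t^\pm$ do not depend on the controller, so each window in the proof is free of measurements with probability at most $2\delta$. Thus $\mathbb E\,N_F(T)\ge(1-2\delta)\lfloor T/D\rfloor$.

### B. Optimality of the Order $\log T$

**Theorem 3.** For every $d\ge2$, there are data $h,\mathcal U,x^0,L,M,\gamma$ with the following property. For every integer $r\ge2$ and every safe controller, informed or not, some accessible $C^r$ system $F\in\mathscr S$ satisfies
$$N_F(T)\ge\frac{\log T}{\log(r+3)}-C\qquad(T\ge1).$$

*Proof.* Let $\mathcal C\subset\mathbb R^d$ be a solid torus $\{\|y\|\le1\}$, with smooth coordinates $(\vartheta,y)\in\mathbb R/\mathbb Z\times\mathbb R^{d-1}$ near it. Let $h=1-\|y\|^2$ near $\mathcal C$, let $x^0=(0,0)$, and let $\mathcal U$ be the ball of radius $3$ in $\mathbb R^{d-1}$. Consider
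$$\dot\vartheta=1,\qquad\dot y=y+u+\phi(\vartheta,y_1)e_1,$$
where $\phi$ and its partial derivatives up to order $r$ are bounded by $1/2$. These systems are accessible. They belong to $\mathscr S$ for $\gamma=1$ and suitable $L,M$ independent of $r$. Safe trajectories have $|\dot y_1|\le5$. For convenience, set $y_1(t):=t$ for $t<0$.

Put $\delta_{k+1}:=\delta_k^{r+3}$, with $\delta_0>0$ small depending on $r$. Starting from $\phi_0=0$, we construct $\phi_k$ for which the measurement instant $t_k$ satisfies
$$t_k\le3\log(1/\delta_k),\qquad|y_1(t_k)-y_1(t_k-j)|\ge\delta_k\ \text{ for all integers }j\ge1. \tag{19}$$
This holds for $k=0$.

Fix a smooth $\beta\ge0$ supported in $(0,\frac1{20})\times(-\frac12,\frac12)$ and equal to $1$ on $[\frac1{80},\frac3{80}]\times[-\frac14,\frac14]$. Given $\phi_k$, define
$$\beta_k(\vartheta,y_1):=\delta_k^{r+1}\,\beta\Big(\frac{\vartheta-t_k}{\delta_k},\frac{y_1-y_1(t_k)}{\delta_k}\Big),$$
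with $\vartheta-t_k$ taken in $[0,1)$. Its $C^r$ norm is at most $C\delta_k$, and these norms sum to at most $1/2$ for small $\delta_0$.

By (19) and $|\dot y_1|\le5$, the function $\beta_k$ vanishes on the trajectory up to $t_k$. For all $a\in[0,1]$, the systems given by $\phi_k+a\beta_k$ therefore produce the same information up to $t_k$. They share the instant $t_{k+1}$ and the input until then, and all of them remain safe.

If $t_{k+1}\le t_k+\delta_k/20$, take $a=0$. The gaps in (19) remain at least $\delta_k/2\ge\delta_{k+1}$, so (19) holds for $k+1$.

Otherwise, let $w:=\partial y_1/\partial a$. It vanishes up to $t_k$. Afterwards, the variational equation gives $w\ge0$ and $\dot w\ge w/2+\beta_k$. Hence
$$w(t)\ge\tfrac1{40}\,\delta_k^{r+2}\,e^{(t-t_k-\delta_k/20)/2}\qquad\text{for }t_k+\delta_k/20\le t<t_{k+1}.$$
Safety implies $\int_0^1w(t)\,da\le2$. For small $\delta_0$, this gives $t_{k+1}-t_k\le2\log(1/\delta_{k+1})$, and the first part of (19) follows.

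For each $j\ge1$, we have $w(t_{k+1}-j)\le e^{-1/2}w(t_{k+1})$. So the derivative of $y_1(t_{k+1})-y_1(t_{k+1}-j)$ with respect to $a$ is at least $\delta_k^{r+2}/120$. The values of $a$ for which this difference is smaller than $\delta_{k+1}$ in modulus have measure at most $240\delta_k$. Indices $j>t_{k+1}+2$ give a gap of at least $1$. The total excluded measure is thus at most $240\delta_k(t_{k+1}+2)$, which is less than $1$ for small $\delta_0$. Choose an $a$ that is not excluded.

In both cases put $\phi_{k+1}:=\phi_k+a\beta_k$. The sequence converges in $C^r$ to some $\phi$. Each $\beta_i$ with $i\ge k$ vanishes on the trajectory up to $t_k$, so the run with $\phi$ has the constructed measurement instants. They satisfy $t_k\le3(r+3)^k\log(1/\delta_0)$, which proves the claim. ∎

## VI. Second-Order Examples

We now specialize to the systems studied in [1],
$$\dot x_1=x_2,\qquad\dot x_2=f_2(x)+g_2(x)u,\qquad x_1,x_2\in\mathbb R^n. \tag{20}$$
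Let the position constraint be $h_1(x_1)>0$, where $h_1$ and $x_1(0)$ satisfy Assumption 1 in $\mathbb R^n$. As in barrier backstepping [22], put
$$\xi:=x_2-\nabla h_1(x_1),\qquad h:=h_1-\mu\|\xi\|^2,$$
with $\mu>0$ so small that $h(x^0)>0$.

**Corollary 1.** Let $f_2,g_2$ be $C^2$, with known bounds on their values and Lipschitz constants on $\mathcal C=\{h\ge0\}$. Assume that $g_2g_2^\top\succeq\underline g^2I$ on $\mathcal C$ for a known $\underline g>0$. If $\mathcal U$ is a sufficiently large ball centered at $0$, then Algorithm 3 keeps $h_1(x_1(t))>0$ for all $t\ge0$, and $N_F(T)\le(8n+5)\log_{3/2}T+C_F$ for $T\ge1$.

*Proof.* The set $\mathcal C$ is compact. On $\{h=0\}$, either $\xi\ne0$, or $\xi=0$ and $\nabla h_1\ne0$. In both cases $\nabla h\ne0$. If $\mathcal U$ has radius $\bar u$, differentiation gives
$$\max_{u\in\mathcal U}\dot h\ge\|\nabla h_1\|^2+(2\mu\underline g\bar u-C)\|\xi\|,$$
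where $C$ is known and independent of $\bar u$. For large $\bar u$, the right side has a positive minimum on $\partial\mathcal C$. The input fields and their first brackets with the drift span $\mathbb R^{2n}$. Hence Theorem 1 applies. ∎

One unactuated degree of freedom can destroy this conclusion, even when the input matrix is constant and known.

**Proposition 1.** There is a family of systems (20) with $n=2$ and $g_2=(0,1)^\top$, satisfying Assumptions 1–3 with common data, and a member $F$ of it with the following property. Every controller that is safe for the family has $N_F(T)\ge(\frac23-o(1))\,T/\log T$.

*Proof.* Write $x_1=(q_1,q_2)$ and $\psi(q):=q^3/(1+q^2)$. Put $w_1:=\dot q_1+\psi(q_1)$ and $w_2:=\dot q_2+q_2$. The family is
$$\dot w_1=-w_1,\qquad\dot w_2=w_2+u+\phi(q_1),\qquad|u|\le6,$$
where $\phi$ is $1$-Lipschitz and $|\phi|\le1$. Take $h:=4-q_1^2-w_1^2-q_2^2-w_2^2$. Since $q\psi(q)\ge q^2-1$, on $\{h=0\}$ we have
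$$\max_u\dot h/2\ge\tfrac12(q_1^2+w_1^2)-1+q_2^2+|w_2|\ge1 .$$

Start from $q_1=1$ and $w_1=q_2=w_2=0$, and let $F$ correspond to $\phi=0$. For every member and every input, $\dot q_1=-\psi(q_1)$. So $q_1$ decreases, and $q_1(t)\ge(1+2t)^{-1/2}$.

Fix $t$. The functions $\phi^\pm(q):=\pm\min\{1,\max\{0,q_1(t)-q\}\}$ vanish along the trajectory up to time $t$. Under a common input, the difference $\nu$ of the two resulting values of $w_2$ satisfies
$$\dot\nu(s)=\nu(s)+2\big(q_1(t)-q_1(s)\big),\qquad\nu(t)=0.$$
For $s\ge t+1$, this gives $\nu(s)\ge(3+2t)^{-3/2}(e^{s-t-1}-1)$. Safety of both systems requires $\nu<4$, which fails once $s-t\ge\frac32\log(t+2)+C$. The window argument of Theorem 2 completes the proof. ∎

## VII. Conclusion and Future Work

Under known Lipschitz and speed bounds and a strict barrier condition with a small margin, safety up to time $T$ costs $(1+o(1))\,dL\,T/\log T$ exact measurements in the worst case. One controller attains this count and also takes only $O(\log T)$ measurements on each accessible system. The logarithmic bound relies on ever higher measurement precision, and we have not treated noise or disturbances. Other open questions are the best constant in front of $\log T$, whether that order is necessary for $C^\infty$ systems, and the exact worst-case constant within the second-order class.

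## References

[1] C. K. Verginis, F. Djeumou, and U. Topcu, "Safety-constrained learning and control using scarce data and reciprocal barriers," arXiv:2105.06526, 2021.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] A. Capone, R. Cosner, A. Ames, and S. Hirche, "Learning safe control via on-the-fly bandit exploration," *Proc. ICML*, 2025.

[4] A. Mesbah and C. K. Verginis, "Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning," arXiv:2612.28358, 2026.

[5] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions using funnel control," arXiv:2505.17887, 2025.

[6] A. Anta and P. Tabuada, "To sample or not to sample: Self-triggered control for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

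[7] K. Hashimoto, Y. Yoshimura, and T. Ushio, "Learning self-triggered controllers with Gaussian processes," arXiv:1909.00178, 2019.

[8] D. Baumann, F. Solowjow, K. H. Johansson, and S. Trimpe, "Event-triggered pulse control with model learning (if necessary)," arXiv:1903.08046, 2019.

[9] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[10] M. Ornik, S. Carr, A. Israel, and U. Topcu, "Control-oriented learning on the fly," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[11] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[12] R. Siegelmann and E. Mallada, "Data-driven practical stabilization of nonlinear systems via chain policies: Sample complexity and incremental learning," preprint, 2025.

[13] Z. Ouyang, J. Liu, and E. Mallada, "Symplectic inductive bias for data-driven target reachability in Hamiltonian systems," arXiv:2604.17213, 2026.

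[14] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[15] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

[16] P. Wolfe, "The secant method for simultaneous nonlinear equations," *Commun. ACM*, vol. 2, 1959.

[17] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[18] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[19] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[20] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, vol. 22, 1972.

[21] W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics 785. Springer, 1980.

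[22] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," *Proc. IEEE Conf. Decision and Control*, 2022.
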